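# Nonparametric adaptive active learning under local smoothness in an unknown norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local smoothness requires the regression function to vary little on balls of small probability. Unlike Hölder continuity, it depends on the norm that defines the balls, and existing guarantees take this norm as given. We ask what happens when it is unknown. Rescaling one feature by a factor arbitrarily close to 1 can force a constant excess risk on every rule based on Euclidean neighbors. Nevertheless, one algorithm, told neither the norm nor the smoothness and noise parameters $(\alpha,\beta)$, reaches excess risk $\epsilon$ in $\mathbb R^d$ with
$$\tilde O\Big(\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}+\epsilon^{-1}\Big)$$
labels, for all $\alpha\beta\le d$. For $d\ge2$ both terms are necessary. Up to logarithms, adaptation to the norm is therefore free exactly when $2\alpha\beta\le d+\alpha$. The second term can be removed when the distortion of the norm is bounded. The main tool is a small partition of $\mathbb R^d$ that is adapted to a given measure in all norms of bounded distortion at once.

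## 1 Introduction

An active learner sees a pool of $w$ unlabeled points in $\mathbb R^d$ and may request $n$ of their labels. How much it saves over a passive learner depends on what is assumed about the marginal $P_X$ and the regression function $\eta$. Ndjia Njike and Siebert [1] combine Tsybakov's noise condition with the local smoothness condition of Chaudhuri and Dasgupta [2]:
$$|\eta(x)-\eta(x')|\le L\,P_X\big(B(x,\|x-x'\|)\big)^{\alpha/d}.$$
Its appeal is that it puts no restriction on $P_X$. Their algorithm AKALLS is designed to adapt to the smoothness and noise exponents.

One ingredient of the assumption remains fixed in [1]: the norm is Euclidean. This would be harmless for Hölder functions, or for doubling marginals, since a change of norm would then change only $L$. For a general marginal, a slight deformation of a ball can change its mass by an arbitrarily large factor. The right norm is also rarely known, as it depends on the units of the features and on how they are mixed. We determine how many labels are needed when local smoothness holds in *some* norm.

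Sections 2 and 3 review earlier work and list our results. Sections 4 and 5 give the definitions and assumptions, and describe the structure of locally smooth functions. Section 6 presents the algorithm, Section 7 states the upper and lower bounds, and Section 8 concludes. The proofs are in the appendices.

## 2 Existing work in adaptive active learning

Castro and Nowak [3] established minimax rates for active learning with smooth decision boundaries. For $\alpha$-Hölder regression functions, a strong density assumption and noise exponent $\beta$, Minsker [4] and Locatelli *et al.* [5] gave adaptive algorithms with rate
$$\tilde O\big(n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}\big).\tag{1}$$
The passive rate is $n^{-\alpha(\beta+1)/(2\alpha+d)}$ [6]. Kpotufe *et al.* [7] showed that the gain can vanish if the set $\{\eta=1/2\}$ is allowed positive mass. In these works the choice of norm affects only constants.

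Under local smoothness, the $k$-nearest neighbor rule attains the passive rate [2]. The active rate (1) was obtained by the algorithm KALLS for doubling marginals [8], and it is stated for general marginals, with adaptation, in [1]. Dasgupta and Freund [9] analyze a region-based active learner under related conditions. All of these use the metric in which the assumptions hold.

## 3 Related work and new contributions

The sensitivity of nearest neighbor rules to the norm is well known. Biau *et al.* [10] constructed an affine invariant version, and Hatko [11] allowed the norm to vary in a bounded family. Both prove consistency, without rates. For $\alpha=1$, local smoothness resembles the Radó–Reichelderfer condition of real analysis, where the function classes are known to depend on the shape of the balls [12]. We know of no earlier rate, active or passive, for local smoothness in an unknown norm. Standard model selection does not apply directly, because norms form an infinite-dimensional family whose balls have infinite VC dimension (see [13] on the VC dimension of norm balls).

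### 3.1 Contributions of this paper

1. Learners based on Euclidean neighbors have no uniform rate once the norm is perturbed, however slightly (Proposition 5.1).
2. Whatever the norm, a locally smooth function is nearly constant on the cells of a short list of simple polyhedra (Theorem 5.2).
3. For $d\ge 2$, the minimax rate over all norms is the slower of (1) and $1/n$, up to logarithms. It is attained without knowledge of any parameter of the distribution (Theorems 7.1 and 7.3).
4. For norms of bounded distortion, the rate (1) is attainable in the whole range $\alpha\beta\le d$ (Theorem 7.2).

Several ingredients are borrowed. Lemma A.1 is Grünbaum's piercing argument [14]. Lemma A.2 combines Stone's cones [15] with the farthest-point ordering [16], in the spirit of approximate Voronoi diagrams [17]. The stagewise scheme follows [4], and its selection rule is modeled on estimation by penalized tests [18]. The lower bound $1/n$ hides one point among many, as in [19, 20]. Our proofs do not rely on the results of [1].

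## 4 Setting and definitions

### 4.1 Active learning setting

The pairs $(X_i,Y_i)$, $i\le w$, are i.i.d. with law $P$ on $\mathbb R^d\times\{0,1\}$. The learner sees the $X_i$, sequentially requests at most $n$ labels, and returns a classifier. It may randomize. We write
$$\mu=P_X,\qquad \eta(x)=P(Y=1\mid X=x),\qquad g=\eta-\tfrac12 .$$
With $f^*=\mathbf 1_{g\ge0}$, the excess risk of a classifier $f$ is $\mathcal E(f)=2\int_{\{f\ne f^*\}}|g|\,d\mu$.

### 4.2 Definitions

We write $|v|$ for the sup norm and $|v|_2$ for the Euclidean norm. Given a norm $\|\cdot\|$, its open balls are denoted $B(x,r)$. Throughout, $0<\alpha\le1$, $L\ge1$ and $q=d/\alpha\ge 1$.

**Definition 4.1 (Local smoothness).** $P$ is $(\alpha,L)$-smooth in the norm $\|\cdot\|$ if, for all $x,x'\in\operatorname{supp}\mu$,
$$|g(x)-g(x')|\le L\,\mu\big(B(x,\|x-x'\|)\big)^{1/q}.\tag{LS}$$

**Definition 4.2 (Margin noise).** $P$ satisfies the margin condition with parameters $\beta>0$ and $C\ge1$ if
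$$\mu(|g|\le t)\le Ct^\beta\quad\text{for all }t>0.\tag{MN}$$

**Definition 4.3 (Distortion).** For an integer $K\ge1$, a *$K$-norm* is a norm with $|v|\le\|v\|\le K|v|$ for all $v$.

Multiplying a norm by a constant does not affect (LS). Every norm is a multiple of a $K$-norm for some $K$, and every $\ell_p$ norm is a $d$-norm.

**Definition 4.4 (Lists).** A *list* of length $h$ is a sequence $Q_1,\dots,Q_h$ of polyhedra covering $\mathbb R^d$, each an intersection of at most $2d$ closed half-spaces. Its *cells* are the sets $Q_l\setminus(Q_1\cup\dots\cup Q_{l-1})$. A *list set* $S$ is a union of cells of a list, and $\ell(S)$ is the least length of such a list.

We count $\mathbb R^d$ as a polyhedron, so that $\ell(\emptyset)=1$. Note that $\ell(S^c)=\ell(S)$.

## 5 Assumptions

### 5.1 First assumption

**Assumption 1.** $P$ satisfies (LS) in at least one norm, which is not given to the learner.

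This is substantially weaker than the Euclidean assumption. Call a learner *Euclidean* if it accesses the pool points and the test point only through comparisons $|x-y|_2<|x-z|_2$ and through the masses $\mu\{z:|z-x|_2<|y-x|_2\}$. The $k$-nearest neighbor rules, KALLS and AKALLS are of this kind.

**Proposition 5.1.** *Let $d\ge2$, $\xi>1$ and $\|v\|^2=\xi^2v_1^2+v_2^2+\dots+v_d^2$. For all $n,w$ and every Euclidean learner, there is a distribution $P$ with $\eta\in\{0,1\}$, which is $(\alpha,4)$-smooth in $\|\cdot\|$ for every $\alpha$, such that $\mathbb E\,\mathcal E(\hat f)\ge1/5$.*

Assumption 1 nevertheless imposes a simple structure that makes no reference to the norm. For $0<\tau\le1$, put
$$s_\tau=\max(|g|,\tau),\qquad H(\tau)=\int(10L/s_\tau)^q\,d\mu .$$

**Theorem 5.2.** *Under Assumption 1, for each $\tau\in(0,1]$ there is a list of length at most $4(7d)^{4d}H(\tau)$ such that*
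$$|g(x)-g(x')|\le s_\tau(x)/7\tag{2}$$
*whenever $x,x'\in\operatorname{supp}\mu$ lie in the same cell.*

The bound on the length does not depend on the norm, and $\mu$ is arbitrary.

### 5.2 Second assumption

**Assumption 2.** $P$ satisfies (MN), as in [21], and $\alpha\beta\le d$, that is, $\beta\le q$.

Let $\tau_j=2^{-j}$. Split the space into $\{|g|\le\tau_j\}$ and the sets $\{\tau_{i+1}<|g|\le\tau_i\}$, $1\le i<j$. Applying (MN) to each piece gives
$$H(\tau_j)\le(20L)^qC\,j\,\tau_j^{\beta-q}.\tag{3}$$

For fixed $L$ and $C$, let $\mathcal P(\alpha,\beta)$ be the class of distributions satisfying both assumptions. Let $\mathcal P_K(\alpha,\beta)$ be the subclass for which (LS) holds in some $K$-norm.

## 6 The ALUN algorithm

### 6.1 Overall description

ALUN (Active Learning in an Unknown Norm) never estimates the norm. It maintains a region $A_j$ of undecided points. At stage $j$ it labels a sample from $A_j$ and fits two list sets, on which $g$ appears to be of order at least $\tau_j$ and at most $-\tau_j$ respectively. It classifies these sets and removes them from $A_j$. Theorem 5.2 guarantees that short lists suffice, and a penalty selects their length.

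### 6.2 Notations

For $n\ge2$ and $\delta\in(0,1/2)$, let
$$J=\lceil\log_2n\rceil,\quad \bar n=\lfloor n/J\rfloor,\quad \bar w=\lfloor w/J\rfloor,\quad \Lambda=5d^2\log(2n+1)+\log(8J/\delta).$$
We cut $J$ disjoint blocks of $\bar w$ points from the pool.

### 6.3 ALUN algorithm

**Algorithm 1 (ALUN).** *Input:* the pool, $n$ and $\delta$. Set $A_1=\mathbb R^d$. For $j=1,\dots,J$:

1. Request the labels of the first $\bar n$ points of block $j$ that lie in $A_j$, or of all of them if there are fewer.
2. On this sample, compute $S_j^+=\mathtt{LevelSet}\big((X_i,Y_i-\tfrac12)_i,\tau_j\big)$ and $S_j^-=\mathtt{LevelSet}\big((X_i,\tfrac12-Y_i)_i,\tau_j\big)$.
3. Predict 1 on $A_j\cap S_j^+$, and 0 on $(A_j\cap S_j^-)\setminus S_j^+$.
4. Set $A_{j+1}=A_j\setminus(S_j^+\cup S_j^-)$.

Finally, predict 0 on $A_{J+1}$.

### 6.4 Main subroutine

`LevelSet` takes pairs $(X_i,U_i)$ and a level $\tau$. With $\lambda=\Lambda/\tau$, it gives each list set $S$ the score
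$$\Gamma(S)=\sup_T\Big[\max\Big\{\sum_{X_i\in T\setminus S}(U_i-5\tau),\ \sum_{X_i\in T\cap S}(2\tau-U_i)\Big\}-\lambda\ell(T)\Big],$$
where $T$ ranges over list sets. The score is large if a simple set $T$ shows that $S$ omits high values of $U$ or includes low ones. The subroutine returns a minimizer of $\Gamma(S)+\lambda\ell(S)$. One exists because $\Gamma(S)$ depends only on which sample points lie in $S$. We make no claim of computational efficiency.

### 6.5 A variant for bounded distortion

If the distortion is bounded, one partition serves all the candidate norms, and the learner can sample it cell by cell.

**Proposition 6.1.** *For every finite Borel measure $\nu$ on $\mathbb R^d$ and every $K$, there is a list of length at most $2(7K)^{4d}(1+\nu(\mathbb R^d))$ with the following property. Any two points of the same cell can be named $x,x'$ in such a way that*
$$\nu\big(B(x,\|x-x'\|)\big)\le1\quad\text{for every $K$-norm.}$$

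The variant uses $K$, $\alpha$ and $L$. Like AKALLS, it also uses $\mu$.

**Algorithm 2.** Set $u_1\equiv\tau_1$. For $j=1,\dots,J$:

1. Take the list of Proposition 6.1 for $d\nu_j=(10L/u_j)^q\,d\mu$.
2. Let $m_j=\lceil8\Lambda/\tau_j^2\rceil$. Call a cell *full* if it contains at least $m_j$ points of block $j$. Request the first $m_j$ labels in each full cell, unless this would exceed the budget, in which case stop.
3. Let $\hat g_j$ be the mean of the requested values $Y-\frac12$ on each full cell, and 0 on the other cells.
4. At undecided points with $|\hat g_j|>3\tau_j/2$, predict $\mathbf 1_{\hat g_j>0}$.
5. Set $u_{j+1}=\max(|\hat g_j|/3,\tau_{j+1})$.

Finally, predict 0 at the points that are still undecided.

## 7 Bounds on ALUN's excess risk

Let
$$n_\epsilon=\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}=\epsilon^{-\frac{q+2-\beta}{1+\beta}},\qquad w_\epsilon=\epsilon^{-\frac{2\alpha+d}{\alpha(\beta+1)}}=\epsilon^{-\frac{q+2}{1+\beta}}.$$
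These are the label budget and pool size of [1] for the Euclidean norm. The symbols $c,c',c_1,c_2,\dots$ denote positive constants depending only on $d,\alpha,\beta,L,C$.

### 7.1 Upper bounds

**Theorem 7.1.** *Let $\alpha\beta\le d$. There is a constant $c$ such that the following holds for all $\epsilon,\delta\in(0,1/2)$. If*
$$n\ge c\,\Lambda J^3\Big(n_\epsilon+\frac1\epsilon\Big)\qquad\text{and}\qquad w\ge c\,\Lambda J^3w_\epsilon,$$
*then, for every $P\in\mathcal P(\alpha,\beta)$, ALUN returns a classifier with $\mathcal E(\hat f)\le\epsilon$ with probability at least $1-\delta$.*

Here $\Lambda J^3=O(\log^3(n)\log(n/\delta))$. A passive learner can run ALUN with $n=w$. Since $w_\epsilon\ge\max(n_\epsilon,1/\epsilon)$, it then attains the passive rate of [2] up to logarithms, without knowing the norm.

**Theorem 7.2.** *Let $\alpha\beta\le d$. There is a constant $c$ such that the following holds for all $K$ and all $\epsilon,\delta\in(0,1/2)$. If*
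$$n\ge c\,K^{4d}\Lambda J\,n_\epsilon\qquad\text{and}\qquad w\ge c\,K^{4d}\Lambda J^2w_\epsilon,$$
*then, for every $P\in\mathcal P_K(\alpha,\beta)$, Algorithm 2 returns a classifier with $\mathcal E(\hat f)\le\epsilon$ with probability at least $1-\delta$.*

### 7.2 Minimax lower bounds

**Theorem 7.3.** *Let $\alpha\beta\le d$, $L\ge12$, $C\ge2^\beta$ and $n,w\ge1$. Consider any learner, even one that knows $\mu$ and all the parameters.*

*(a) There is a distribution $P\in\mathcal P(\alpha,\beta)$, smooth in every norm, such that with probability at least $1/7$,*
$$\mathcal E(\hat f)\ge c'\max\Big\{n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}},\ w^{-\frac{\alpha(\beta+1)}{2\alpha+d}}\Big\}.$$

*(b) If $d\ge2$, there is a distribution $P\in\mathcal P(\alpha,\beta)$ with $\eta\in\{0,1\}$ such that with probability at least $1/2$,*
$$\mathcal E(\hat f)\ge\frac1{8(n+1)}.$$
*Its norm comes from an inner product, and $P\in\mathcal P_K(\alpha,\beta)$ for every $K\ge(4n+5)\sqrt{d+3}$.*

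Part (a) is the classical bound [4, 6], for which we include a short proof under (LS). Part (b) is the price of the unknown norm. It also shows that a polynomial dependence on $K$ cannot be avoided in Theorem 7.2.

Thus, for $d\ge2$ and a fixed $\delta<1/7$, the minimax rate over $\mathcal P(\alpha,\beta)$ is, up to logarithmic factors,
$$\max\Big\{n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}},\ \ \frac1n,\ \ w^{-\frac{\alpha(\beta+1)}{2\alpha+d}}\Big\}.$$
The second term exceeds the first exactly when $2\alpha\beta>d+\alpha$. For example, take $d=3$, $\alpha=1$ and $\beta=3$. Up to logarithms, the number of labels needed is:

| | Known norm | Bounded distortion | Arbitrary norm |
|---|---|---|---|
| Passive | $\epsilon^{-5/4}$ | $\epsilon^{-5/4}$ | $\epsilon^{-5/4}$ |
| Active | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |

## 8 Conclusion

Local smoothness is unstable under changes of norm, but it remains learnable when the norm is unknown. Up to logarithms, a passive learner loses nothing, and an active learner loses exactly the rates faster than $1/n$. That loss is caused by norms of large distortion. We leave open the exact label complexity when $K$ grows like a power of $1/\epsilon$, and whether the guarantee of Theorem 7.1 can be obtained in polynomial time.

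## Appendix A. Proofs of Proposition 6.1 and Theorem 5.2

We first replace the measure by a finite set that meets all of its heavy balls. We then build cells in which two points are closer to each other than one of them is to that set.

**Lemma A.1.** *For a finite Borel measure $\nu$, there is a set $Z$ of at most $2(7K)^d\nu(\mathbb R^d)$ points that meets every open ball of $\nu$-mass greater than 1, in every $K$-norm.*

*Proof.* Call such balls heavy. Start with the set $Z_0$ of atoms of mass at least 1, which has at most $\nu(\mathbb R^d)$ elements.

The radii of the heavy balls missing $Z_0$ are bounded away from zero. Otherwise, by tightness, a sequence of them would shrink to a point $y$. Then $\nu(\{y\})\ge1$, so $y\in Z_0$ and the balls miss $y$. But small punctured neighborhoods of $y$ have mass less than 1, a contradiction.

Among the heavy balls missing the current set, choose $B_1$, with center $x_1$ and radius $r_1$ at most twice the infimum of the radii. Add to the set the grid
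$$x_1+\frac{r_1}{2K}\{-3K,\dots,3K\}^d,$$
which has at most $(7K)^d$ points.

Let $B$ be any of these balls that meets $B_1$, say at $y$. Its radius is at least $r_1/2$. Shrinking $B$ toward $y$ gives a ball $B'\subset B$ in the same norm, with radius $r_1/2$ and a center $y'$ satisfying $|y'-x_1|<3r_1/2$. Some grid point lies within sup distance $r_1/(4K)$ of $y'$, and hence in $B'$.

So every heavy ball that is still missed is disjoint from $B_1$. Repeat the step. The chosen balls are heavy and disjoint, so the process ends after at most $\nu(\mathbb R^d)$ steps. ∎

**Lemma A.2.** *For a finite nonempty set $Z\subset\mathbb R^d$, there is a list of length at most $(7K)^{3d}\,\#Z$ with the following property. Any two points of the same cell can be named $x,x'$ in such a way that $\|x-x'\|\le\|x-z\|$ for all $z\in Z$ and all $K$-norms.*

*Proof.* Put $M=7K$ and $\kappa=2/(M-1)\le1/3$. Below, $\operatorname{dist}$ refers to the sup norm.

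*Step 1: the list.* Order $Z$ as $z_1,\dots,z_p$, where $z_i$ is a point farthest from $Z_{i-1}=\{z_1,\dots,z_{i-1}\}$. Let $\rho_i=\operatorname{dist}(z_i,Z_{i-1})$ for $i\ge2$. The $\rho_i$ are nonincreasing, so distinct points of $Z_i$ are at least $\rho_i$ apart. Let $D_i=\{x:|x-z_i|\le M\rho_i\}$.

Tile the boundary of $[-1,1]^d$ by $2d(4K)^{d-1}$ closed $(d-1)$-dimensional cubes $F$ of side $1/(2K)$. The pyramid
$$\Pi(y,F,r)=\{y+tu:\ 0\le t\le r,\ u\in F\}$$
is an intersection of at most $2d$ closed half-spaces. As $F$ varies, these pyramids cover $\{x:|x-y|\le r\}$.

For $i\ge2$, *group $i$* consists of the following polyhedra, in this order:

- the pyramids $\Pi(y,F,\rho_i/M)$, for all $F$ and all $y\in Z_i$ with $|y-z_i|\le(M+1)\rho_i$;
- the $(4KM^2)^d$ closed cubes of side $\rho_i/(2KM)$ that tile $D_i$.

Group 1 consists of the cones $\Pi(z_1,F,\infty)$, which cover $\mathbb R^d$. The list is group $p$, then group $p-1$, and so on down to group 1.

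By separation, a group has at most $(2M+3)^d$ apexes. Its size is therefore at most
$$2d(4K)^{d-1}(2M+3)^d+(4KM^2)^d\le(136K^2)^d+(196K^3)^d\le(7K)^{3d}.$$

*Step 2: seen from a cell of group $i$, the set $Z$ is close to $Z_i$.* We claim that if $x$ lies in a cell of group $i$, then
$$\operatorname{dist}(z,Z_i)\le\kappa|x-z|\quad\text{for all }z\in Z.\tag{4}$$
Suppose that $a=\operatorname{dist}(z,Z_i)>0$, and let $l$ be the least index with $|z_l-z|\le a/2$. Then $l>i$ and $\operatorname{dist}(z,Z_{l-1})>a/2$. Since $z_l$ was a farthest point, $\rho_l>a/2$. Group $l$ covers $D_l$ and comes before group $i$, so $x\notin D_l$. Hence
$$|x-z|\ge|x-z_l|-a/2>(M-1)a/2,$$
which proves (4).

*Step 3: cells of cubes.* Let $x,x'$ lie in the cell of a cube of group $i$. Then $x$ is in $D_i$ and in no pyramid of that group, so $\operatorname{dist}(x,Z_i)>\rho_i/M$. By (4), $\operatorname{dist}(x,Z_i)\le(1+\kappa)|x-z|$ for every $z\in Z$. Therefore
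$$\|x-z\|\ge|x-z|>\frac{\rho_i}{2M}\ge K|x-x'|\ge\|x-x'\|.$$

*Step 4: cells of pyramids.* Take two points in the cell of a pyramid or cone of group $i$ with apex $y$. Name them $x=y+tu$ and $x'=y+t'u'$, with $u,u'\in F$ and $t'\le t$. In any $K$-norm, $\|u\|\ge1$ and $\|u-u'\|\le1/2$. So
$$\|x-x'\|\le(t-t')\|u\|+t'/2\le\|x-y\|-t'/2.\tag{5}$$
Fix $z\in Z$. By (4) applied to $x'$, some $y_z\in Z_i$ satisfies $|z-y_z|\le\kappa|x'-z|$.

If $y_z=y$, then $|z-y|\le\kappa(t'+|z-y|)$, and thus $|z-y|\le2t'/(M-3)\le t'/(2K)$. It follows that $\|z-y\|\le t'/2$. By (5),
$$\|x-z\|\ge\|x-y\|-t'/2\ge\|x-x'\|.$$

If $y_z\ne y$, then $i\ge2$ and $|x'-y_z|\ge\rho_i-\rho_i/M\ge6\rho_i/7$. Hence $|x'-z|\ge|x'-y_z|/(1+\kappa)\ge9\rho_i/14$. By (5), $\|x-x'\|\le K\rho_i/M=\rho_i/7$. Therefore
$$\|x-z\|\ge\|x'-z\|-\|x-x'\|\ge\rho_i/2\ge\|x-x'\|.\qquad∎$$

**Proof of Proposition 6.1.** Take $Z$ from Lemma A.1, adding an arbitrary point if it is empty, and apply Lemma A.2. The open ball $B(x,\|x-x'\|)$ misses $Z$, so its $\nu$-mass is at most 1. ∎

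**Lemma A.3.** *Suppose that (LS) holds in a $K$-norm. Let $\nu$ be a finite measure whose density with respect to $\mu$ is at least $(10L/s_\tau)^q$. Then the list of Proposition 6.1 satisfies (2).*

*Proof.* Write $s=s_\tau$, and take balls in the norm of (LS). Let $x,x'\in\operatorname{supp}\mu$ lie in one cell, named so that $\nu(B(x,r))\le1$ for $r=\|x-x'\|$. Put $p=(s(x)/8L)^q$. We claim that $\mu(B(x,r))\le p$.

Suppose not, and let $r_0=\sup\{t\ge0:\mu(B(x,t))\le p\}$. By continuity of measure, $\mu(B(x,r_0))\le p$, so $r_0<r$. Also, the closed ball $\bar B$ of center $x$ and radius $r_0$ has $\mu(\bar B)\ge p$. By (LS), every $y\in\bar B\cap\operatorname{supp}\mu$ satisfies $|g(y)-g(x)|\le Lp^{1/q}=s(x)/8$, and hence $s(y)\le9s(x)/8$. Thus
$$\nu(B(x,r))\ge\nu(\bar B)\ge p\Big(\frac{80L}{9s(x)}\Big)^q=\Big(\frac{10}9\Big)^q>1,$$
a contradiction.

Now (LS) gives $|g(x)-g(x')|\le s(x)/8$. Then $s(x')\ge7s(x)/8$, so the difference is also at most $s(x')/7$. This proves (2) for both orders of the two points. ∎

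**Proof of Theorem 5.2.** By Auerbach's lemma, every norm on $\mathbb R^d$ admits a basis $(b_i)$ with
$$\max_i|v_i|\le\Big\|\sum_iv_ib_i\Big\|\le\sum_i|v_i|.$$
In these coordinates it is a $d$-norm. Linear changes of coordinates preserve lists and $H(\tau)$. Apply Lemma A.3 with $K=d$ and $d\nu=(10L/s_\tau)^qd\mu$, whose total mass is $H(\tau)\ge1$. ∎

## Appendix B. Proof of Theorem 7.1

In this appendix and the next, all inclusions and pointwise inequalities are understood on $\operatorname{supp}\mu$.

We use two standard facts. First, half-spaces have VC dimension $d+1$. By Sauer's lemma, the list sets with $\ell(S)\le h$ therefore have at most
$$\big(2(N+1)^{2d(d+1)}\big)^h\le e^{\Lambda h}\tag{6}$$
traces on any $N\le2n$ points.

Second, we use the relative Vapnik–Chervonenkis inequality [22, Theorem 5.1]. Let a class of sets have at most $G$ traces on any $2m$ points, and let $\pi_m$ be the empirical measure of $m$ i.i.d. draws from $\pi$. With probability at least $1-\delta'$, every $D$ in the class satisfies $\pi(D)-\pi_m(D)\le2\sqrt{\pi(D)\log(4G/\delta')/m}$, and hence
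$$\pi(D)\le2\pi_m(D)+4\log(4G/\delta')/m.\tag{7}$$

**Lemma B.1.** *Let $h$ be the length of the list of Theorem 5.2 at level $\tau$. Draw $m$ i.i.d. pairs from $P$ conditioned on $X\in A$, where $1\le m\le n$. Let $\hat S=\mathtt{LevelSet}((X_i,Y_i-\frac12)_i,\tau)$. With probability at least $1-2e^{-\Lambda}$,*
$$\mu\big(\{g>7\tau\}\setminus\hat S\mid A\big)+\mu\big(\{g\le0\}\cap\hat S\mid A\big)\le\frac{80\Lambda h}{\tau^2m}.$$

*Proof.* For $0\le i\le6$, let $T_i$ be the union of the cells that meet $\{g>(i+1)\tau\}$. By (2), on such a cell $g>\frac67(i+1)\tau\ge i\tau$. Thus
$$\{g>(i+1)\tau\}\subset T_i\subset\{g>i\tau\},\qquad\ell(T_i)\le h.\tag{8}$$

Write $U_i=Y_i-\frac12$, and let $N(D)$ be the number of sample points in $D$. Condition on the $X_i$. For a fixed set $D$ and $t>0$, Hoeffding's inequality and the bound $(\tau N/2+t)^2\ge2\tau Nt$ give
$$\Pr\Big(\Big|\sum_{X_i\in D}(U_i-g(X_i))\Big|>\frac\tau2N(D)+t\Big)\le2e^{-4\tau t}.$$
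Take a union bound, using (6), over the traces of sets of lengths $a$ and $b$, with $t=\lambda(a+b)$. The failure probability is at most $\sum_{a,b\ge1}4e^{-3\Lambda(a+b)}\le e^{-\Lambda}$. Outside this event, for all list sets $S,T$ and $D\in\{T\setminus S,\,T\cap S\}$,
$$\Big|\sum_{X_i\in D}(U_i-g(X_i))\Big|\le\frac\tau2N(D)+\lambda\big(\ell(S)+\ell(T)\big).\tag{9}$$

We have $g\le4\tau$ outside $T_3$ and $g>3\tau$ on $T_3$. So (9) gives $\Gamma(T_3)\le\lambda h$, and by minimality
$$\Gamma(\hat S)+\lambda\ell(\hat S)\le2\lambda h.\tag{10}$$
Taking $T=\emptyset$ shows that $\Gamma(\hat S)\ge-\lambda$. Hence $\ell(\hat S)\le3h$.

Let $D_1=T_6\setminus\hat S$ and $D_2=T_0^c\cap\hat S$. By (8), $g-5\tau\ge\tau$ on $D_1$ and $2\tau-g\ge\tau$ on $D_2$. Use $T=T_6$ and $T=T_0^c$ in the definition of $\Gamma$. By (9),
$$\Gamma(\hat S)\ge\frac\tau2N(D_r)-\lambda\ell(\hat S)-2\lambda h,\qquad r=1,2.$$
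Together with (10), this gives $N(D_r)\le8\Lambda h/\tau^2$.

Both $D_r$ belong to the class of sets $T\setminus S$ and $T\cap S$ with $\ell(T)\le h$ and $\ell(S)\le3h$. For this class, $G\le2e^{4\Lambda h}$. Inequality (7) with $\delta'=e^{-\Lambda}$ yields
$$\mu(D_r\mid A)\le\frac{2N(D_r)+24\Lambda h}m\le\frac{40\Lambda h}{\tau^2m}.$$
By (8), $D_1$ and $D_2$ contain the two sets in the statement. ∎

**Proof of Theorem 7.1.** Let $k$ be the least positive integer with $2C(7\tau_k)^{1+\beta}\le\epsilon/2$. Up to constant factors,
$$\tau_k^{1+\beta}\asymp\epsilon,\qquad\tau_k^{\beta-q-2}\asymp n_\epsilon,\qquad\tau_k^{-q-2}\asymp w_\epsilon.\tag{11}$$
For large $c$, we have $n\ge cn_\epsilon\ge1/\tau_k$, so $k\le J$.

*Step 1: the errors of one stage.* Let $E_j$ be the set of points of $A_j$ that lie in
$$(\{g>7\tau_j\}\setminus S_j^+)\cup(\{g\le0\}\cap S_j^+)\cup(\{g<-7\tau_j\}\setminus S_j^-)\cup(\{g\ge0\}\cap S_j^-).$$
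Outside $E_j$, every prediction made at stage $j$ is correct. Moreover,
$$A_{j+1}\setminus E_j\subset\{|g|\le7\tau_j\}.\tag{12}$$
Let $h_j$ be the length of the list of Theorem 5.2 at level $\tau_j$, and put $\kappa_j=160\Lambda h_j/\tau_j^2$. By (3), $\kappa_j\le c_1\Lambda J\tau_j^{\beta-q-2}$. We claim that, with probability at least $1-\delta$,
$$\mu(E_j)\le\kappa_j\Big(\frac{\mu(A_j)}{\bar n}+\frac2{\bar w}\Big)\quad\text{for all }j\le J.\tag{13}$$

Condition on the stages before $j$. If $\bar w\mu(A_j)<8\Lambda$, then (13) follows from $E_j\subset A_j$. Otherwise, by Chernoff's bound, at least $\min(\bar n,\bar w\mu(A_j)/2)$ labels are requested, except with probability $e^{-\Lambda}$. Given their number, the labeled pairs are i.i.d. from $P$ conditioned on $A_j$. Lemma B.1, applied to $g$ and to $-g$, then gives (13). Each stage fails with probability at most $5e^{-\Lambda}\le\delta/J$, which proves the claim. We assume (13) from now on.

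*Step 2: the undecided region shrinks.* For large $c$, the hypotheses and (11) imply that
$$\kappa_j/\bar n\le2^{-\beta-1}\quad\text{and}\quad2\kappa_j/\bar w\le\tau_j^\beta\qquad(j\le k).$$
By (12), (13) and (MN),
$$\mu(A_{j+1})\le(7^\beta C+1)\tau_j^\beta+2^{-\beta-1}\mu(A_j).$$
By induction, $\mu(A_j)\le c_2\tau_j^\beta$ for $j\le k$, with $c_2=2^{\beta+1}(7^\beta C+1)$.

*Step 3: the excess risk.* Let $x$ be misclassified. If $x$ lies in none of $E_1,\dots,E_k$, then it was not decided in the first $k$ stages, and (12) gives $|g(x)|\le7\tau_k$. Otherwise, let $j$ be the first index with $x\in E_j$. Then $|g(x)|\le14\tau_j$, by (12) if $j\ge2$ and trivially if $j=1$. Therefore
$$\mathcal E(\hat f)\le\frac\epsilon2+28\sum_{j\le k}\tau_j\mu(E_j)\le\frac\epsilon2+c_3\Lambda J\sum_{j\le k}\Big(\frac{\tau_j^{2\beta-q-1}}{\bar n}+\frac{\tau_j^{\beta-q-1}}{\bar w}\Big).$$
For $j\le k$, (11) gives
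$$\tau_j^{2\beta-q-1}\le\max\big(1,\tau_k^{2\beta-q-1}\big)\le c_4(1+\epsilon n_\epsilon),\qquad\tau_j^{\beta-q-1}\le c_4\,\epsilon w_\epsilon .$$
Hence
$$\mathcal E(\hat f)\le\frac\epsilon2+c_5\Lambda J^3\Big(\frac{1+\epsilon n_\epsilon}n+\frac{\epsilon w_\epsilon}w\Big),$$
which is at most $\epsilon$ for large $c$. ∎

## Appendix C. Proof of Theorem 7.2

Let $k\le J$ be as in Appendix B. Write $s_j=s_{\tau_j}$ and $\gamma=4(7K)^{4d}$. Let $h_j$ now be the length of the list built at stage $j$, and let $V_j$ be the union of its cells that are not full. Since $\nu_j(\mathbb R^d)\ge1$, we have $h_j\le\gamma\,\nu_j(\mathbb R^d)$. We show by induction that, with probability at least $1-\delta$, for all $j\le k$,
$$u_j\le s_j,\qquad h_j\le c_6\gamma J\tau_j^{\beta-q},\tag{14}$$
$$|\hat g_j-g|\le s_j/2\ \text{ outside }V_j,\qquad\mu(V_j)\le2m_jh_j/\bar w.\tag{15}$$
Statement (14) holds for $j=1$ if $c_6\ge(20L)^q$.

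*From (14) to (15).* If (14) holds up to stage $j$, then by (11),
$$\sum_{i\le j}m_ih_i\le c_7\gamma\Lambda J\,n_\epsilon\le n$$
for large $c$. So stage $j$ is carried out, and $h_j\le n$.

Condition on the earlier stages. By Chernoff's bound, a cell of mass at least $2m_j/\bar w$ is full except with probability $e^{-m_j/4}\le e^{-\Lambda}$. By Hoeffding's inequality, on a full cell $\hat g_j$ is within $\tau_j/4$ of the $\mu$-average of $g$, except with probability $2e^{-\Lambda}$. The total failure probability at this stage is at most $3ne^{-\Lambda}\le\delta/J$.

Since $u_j\le s_j$, Lemma A.3 shows that the cell average is within $s_j(x)/7$ of $g(x)$, for each $x$ in the cell. As $\frac17+\frac14<\frac12$, (15) follows.

*From (15) to (14) at the next stage.* On $V_j$ we have $\hat g_j=0$, and elsewhere $|\hat g_j|\le3s_j/2\le3s_{j+1}$. So $u_{j+1}\le s_{j+1}$.

Outside $V_j$ we also have $u_{j+1}\ge s_{j+1}/6$. Indeed, if $|g|\ge\tau_j$ then $|\hat g_j|\ge|g|/2$, and otherwise $s_{j+1}\le2\tau_{j+1}$. Consequently, for $j<k$,
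$$h_{j+1}\le\gamma6^qH(\tau_{j+1})+\gamma\Big(\frac{10L}{\tau_{j+1}}\Big)^q\frac{2m_jh_j}{\bar w}\le\gamma6^qH(\tau_{j+1})+\frac{h_j}2,$$
where the last step uses (11) and the hypothesis on $w$. Now apply (3) and the fact that $\tau_j^{\beta-q}$ is nondecreasing in $j$. This gives (14) at stage $j+1$, with $c_6=2(120L)^qC$.

*The excess risk.* Let $j\le k$. If $|\hat g_j(x)|>3\tau_j/2$, then $x\notin V_j$, and (15) forces $|g(x)|>\tau_j$ and $\hat g_j(x)g(x)>0$. So no wrong prediction is made in the first $k$ stages.

If $|g(x)|>3\tau_j$ and $x\notin V_j$, then $x$ is decided by the end of stage $j$. A misclassified point with $3\tau_j<|g|\le6\tau_j$ therefore lies in $V_j$. By (11), (14) and (15),
$$\mathcal E(\hat f)\le2C(3\tau_k)^{1+\beta}+12\sum_{j\le k}\tau_j\mu(V_j)\le\frac\epsilon2+c_8\gamma\Lambda J\,\frac{\epsilon w_\epsilon}{\bar w}.$$
This is at most $\epsilon$ for large $c$. ∎

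## Appendix D. Proofs of the lower bounds

**Proof of Proposition 5.1.** Let $u$ and $v$ be the Euclidean unit vectors in the directions $(1,\xi,0,\dots,0)$ and $(-1,\xi,0,\dots,0)$. They are orthogonal for $\|\cdot\|$, while their Euclidean inner product is $a=(\xi^2-1)/(\xi^2+1)>0$.

Put $R=4/a$ and $M=5n$. Let $\sigma_1=u$ and $\sigma_2=v$, and choose $\sigma_3,\dots,\sigma_{M+2}$ independently and uniformly in $\{u,v\}$. The marginal is carried by the points $x_i=R^i\sigma_i$. It gives mass $1/4$ to each of $x_1,x_2$ and mass $1/(2M)$ to each other point. Let $\eta=1$ on the ray through $u$ and $\eta=0$ on the ray through $v$.

If $x$ and $x'$ are on different rays, then $\|x-x'\|>\|x\|$. So $B(x,\|x-x'\|)$ contains the atom of mass $1/4$ on the ray of $x$. Thus (LS) holds with $L=4$.

For $l<i$,
$$|x_i-x_l|_2^2=R^{2i}-R^{i+l}\theta_{il},\qquad\theta_{il}=2\langle\sigma_i,\sigma_l\rangle-R^{l-i}\in[a,2].$$
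Since $Ra>2$, these distances are less than $R^i$ and strictly decreasing in $l$. For $l>i$, the distance lies in $[R^l-R^i,R^l+R^i]$. Since $R>4$, these distances exceed $R^i$ and are strictly increasing in $l$. The Euclidean neighbors of $x_i$ therefore come in the order
$$x_i,\ x_{i-1},\ \dots,\ x_1,\ x_{i+1},\ \dots,\ x_{M+2},$$
whatever the $\sigma_l$ are.

Apart from the labels it requests, a Euclidean learner thus sees only functions of the indices of the points, and these indices are independent of $\sigma$. At least $4M/5$ of the light atoms are never queried. Given everything the learner sees, their labels are fair coins. The expected excess risk, averaged over $\sigma$, is at least $\frac{4M}5\cdot\frac1{2M}\cdot\frac12=\frac15$. ∎

**Proof of Theorem 7.3(a).** Let $\Delta=2^{-k}$, where $k\ge2$ is the least integer such that
$$\min\big(n\Delta^{q+2-\beta},\ w\Delta^{q+2}\big)\le1/32.$$
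Put $m=\lceil\Delta^{\beta-q}\rceil$ and $p=\Delta^q/4$, so that $\Delta^\beta/4\le mp\le\Delta^\beta/2$. Let $e_1$ be the first coordinate vector. For $\sigma\in\{\pm1\}^m$, define $P_\sigma$ by the following atoms:

- at $-ie_1$, for $1\le i\le m$, mass $p$ and $g=\sigma_i\Delta$;
- at $ie_1$, for $1\le i\le k-2$, mass $(2^i\Delta)^q/4$ and $g=2^i\Delta$;
- at $(k-1)e_1$, the remaining mass, which is at least $3/8$, and $g=1/2$.

Every atom $y$ has mass at least $|g(y)|^q/4$.

To check (LS), take atoms $x\ne x'$. If $|g(x')|\le2|g(x)|$, put $y=x$. Otherwise $x'=ie_1$ with $i\ge2$, and we put $y=(i-1)e_1$, which lies strictly between $x$ and $x'$. In both cases, and in any norm, $y\in B(x,\|x-x'\|)$. Hence
$$|g(x)-g(x')|\le3|g(y)|\le12\,\mu\big(B(x,\|x-x'\|)\big)^{1/q}.$$
For $\Delta\le t<1/2$ we have $\mu(|g|\le t)\le\Delta^\beta/2+t^q/2\le t^\beta$. For the other values of $t$, (MN) is immediate from $C\ge2^\beta$.

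Let $N_i$ be the number of labels requested at $-ie_1$. Flipping $\sigma_i$ changes the law of the transcript by at most $16\Delta^2\,\mathbb E_\sigma N_i$ in Kullback–Leibler divergence. The average of $\mathbb E_\sigma N_i$ over $i$ is at most $\min(n/m,wp)\le1/(32\Delta^2)$. By the inequalities of Pinsker and Jensen, the probability of an error at $-ie_1$, averaged over $i$ and $\sigma$, is at least
$$\tfrac12\big(1-\sqrt{8/32}\big)=\tfrac14 .$$
So for some $\sigma$, with probability at least $1/7$, at least $m/8$ of these atoms are misclassified. In that case $\mathcal E(\hat f)\ge\Delta mp/4\ge\Delta^{1+\beta}/16$. The choice of $\Delta$ gives the stated bound. ∎

**Proof of Theorem 7.3(b).** Put $M=2(n+1)$, and let $e_1,e_2$ be the first two coordinate vectors. The marginal gives mass $1/4$ to each of $0,e_1,-e_1$, and mass $1/(4M)$ to each point $x_i=ie_1+Me_2$, $1\le i\le M$. For $1\le j\le M$, let $P_j$ have $\eta=1$ at $0$ and at $x_j$, and $\eta=0$ at the other atoms. Condition (MN) holds because $|g|=1/2$ and $C\ge2^\beta$.

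We check (LS) for $P_j$ in the norm
$$\|v\|^2=\Big(v_1-\frac jMv_2\Big)^2+\Big(\frac{v_2}{2M}\Big)^2+v_3^2+\dots+v_d^2 .$$
Let $x,x'$ be atoms with different labels. It suffices to find an atom of mass $1/4$ in $B(x,\|x-x'\|)$. There are three cases.

- If $x\in\{0,\pm e_1\}$, take $x$ itself.
- If $x=x_j$, take $0$. It is at distance $1/2$, whereas every atom with label 0 is at distance at least 1.
- If $x=x_i$ with $r=|i-j|\ge1$, take $\operatorname{sign}(i-j)\,e_1$. Its squared distance to $x$ is $(r-1)^2+\frac14<r^2$. The two atoms with label 1 are at squared distances $r^2$ and $r^2+\frac14$.

So $P_j\in\mathcal P(\alpha,\beta)$. The bound on $K$ follows from
$$\frac{|v|}{2M+1}\le\|v\|\le\sqrt{d+3}\,|v|.$$

The marginal does not depend on $j$. Fix the pool and the learner's random choices. Run the learner with the answer 1 at the origin and the answer 0 everywhere else. It queries at most $n$ of the $x_i$, and its output is correct at all atoms for at most one value of $j$.

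For each of the remaining values of $j$, of which there are at least $M-n-1=M/2$, the run under $P_j$ is the same and misclassifies an atom. Its excess risk is then at least $1/(4M)=1/(8(n+1))$. Averaging over the pool and the random choices shows that, for some $j$, this happens with probability at least $1/2$. ∎
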